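\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}

\begin{document}
\pagestyle{headings}

\title{Optimal wiring of sequence processing neural networks with finite dilution: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the largest storage capacity of a Hebbian sequence processing network with $N$ neurons and on average $cN$ connections per neuron, over all symmetric dilutions chosen independently of the patterns. Retrieval means that the overlap stays nonzero when $N\to\infty$ and then $t\to\infty$. The optimum is $\alpha_0\sqrt c$ with $\alpha_0\approx0.269$, whereas random dilution gives less than $2c/\pi$. The upper bound allows any degrees, any loops and bounded pattern-independent synaptic gains of either sign. It holds at every positive temperature, and at zero temperature if the input of each neuron is either absent or extensive. It is attained at zero temperature by a fully connected core. If the degrees are limited to $\kappa N$ with $c\le\kappa<\sqrt c$, a randomly diluted core is optimal. The proof rests on rigorous order parameter equations for irregular wirings and on a lower bound for their crosstalk noise.
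\end{abstract}

\section{Introduction}

An attractor neural network with asymmetric Hebbian couplings can replay a stored sequence of patterns \cite{SK}. With full connectivity, generating functional analysis and statistical neurodynamics both give the storage capacity $\alpha_0\approx0.269$ patterns per neuron \cite{DCS,KO}, as in layered networks \cite{DKM}. Theumann \cite{Th} and Zhang and Chen \cite{ZC} extended these two methods to finite dilution. In \cite{ZC} each pair of neurons is connected with probability $c$, and the crosstalk noise is assumed to be Gaussian. The resulting capacity is below $2c/\pi$, the value for extreme dilution \cite{DGZ}. We ask how much it can be raised by placing the same number of connections differently, without looking at the patterns.

The influence of the wiring on memory has been studied at least since Canning and Gardner \cite{CG}. For Hopfield networks with a given number of synapses, scale-free graphs were reported to have a larger capacity than highly diluted random ones \cite{TMMG}, while an analysis of sparse networks favoured equal degrees \cite{ZCdeg}. For sequence processing there are two heuristic theories. One includes loops but requires nearly equal degrees \cite{ZCloop}. The other allows unequal degrees but neglects loops, and leaves the combination of the two effects for future work \cite{CZYZ}. An optimum over all wirings needs both. Pruning according to the learned weights \cite{MO} depends on the patterns and is a different problem.

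We treat both effects and solve the optimization exactly. For symmetric, pattern-independent dilution the best capacity is $\alpha_0\sqrt c$. The network that attains it is simple: it spends all connections on $\sqrt c\,N$ neurons. The main work is to show that no arrangement of hubs, modules or bounded signed gains does better. We prove that the load of any network that retrieves can also be carried by a randomly diluted core with no more connections and no larger maximal degree. The precise assumptions are in Section~\ref{sec2}.

The result is a nonlinear counterpart of the fact that a complete graph has the largest spectral radius for its number of edges \cite{BH,St}. Our derivation of the dynamics uses tree expansions and polynomial approximation, a method developed for message passing algorithms \cite{BLM,DLS}. The dominance of cactus diagrams is also familiar there \cite{GJKP}.

Section~\ref{sec2} defines the model and states the result. Section~\ref{sec3} derives the order parameter equations. Section~\ref{sec4} bounds the crosstalk noise from below and hence the capacity from above. Section~\ref{sec5} identifies the optimal wiring and compares it with random dilution, and Section~\ref{sec6} concludes.

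\section{Model definition}\label{sec2}

The network stores $P$ patterns $\xi^\mu\in\{\pm1\}^N$ with independent unbiased entries. The index $\mu$ is taken modulo $P$, and $P/N\to\alpha>0$. A \emph{wiring} consists, for each $N$, of a mask $c_{ij}=c_{ji}\in\{0,1\}$ with $c_{ii}=0$ and of real gains $w_{ij}$. The couplings are
\begin{equation}\label{J}
J_{ij}=\frac{w_{ij}}N\sum_\mu\xi_i^{\mu+1}\xi_j^\mu,\qquad |w_{ij}|\le Kc_{ij},
\end{equation}
where $K$ is any constant independent of $N$. The gains need not be symmetric or positive. The wiring is deterministic; a random wiring independent of everything else is treated by conditioning on it. For fixed $0<c\le\kappa\le1$ we require
\begin{equation}\label{budget}
\sum_{i,j}c_{ij}\le(c+o(1))N^2,\qquad \max_i\sum_jc_{ij}\le(\kappa+o(1))N .
\end{equation}
For $\kappa=1$ only the total number of connections is restricted. The model of \cite{ZC} has a Bernoulli mask and $w_{ij}=c_{ij}/c$.

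The local field is $h_i(t)=\sum_jJ_{ij}S_j(t)$, and all spins are updated in parallel at temperature $T=1/\beta$:
\begin{equation}
\Prob[S_i(t+1)=\pm1\mid h_i(t)]=\tfrac12[1\pm\tanh\beta h_i(t)].
\end{equation}
At $T=0$ this means $S_i(t+1)=\sgn h_i(t)$, with a fair coin for ties. At $T=0$, and only there, we also assume
\begin{equation}\label{nondeg}
\text{for each $i$, either }\sum_jw_{ij}^2=0\text{ or }\sum_jw_{ij}^2\ge N/K .
\end{equation}

The initial state is $S_i(0)=\xi_i^0\tau_i$, where the $\tau_i$ are independent signs of mean $m_0$. The overlap is $m(t)=N^{-1}\sum_i\xi_i^tS_i(t)$. We say that the network \emph{retrieves} if
\begin{equation}\label{retr}
\limsup_{t\to\infty}\ \limsup_{N\to\infty}\ \E|m(t)|>0 .
\end{equation}

As in \cite{ZC}, $Dz$ is the standard Gaussian measure and $\erf(s)=\int_0^sg(x)\,dx$ with $g(x)=\sqrt{2/\pi}\,e^{-x^2/2}$. For $s>0$ put
\begin{equation}
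\rho(s)=\frac{s\,g(s)}{\erf(s)},\qquad
\phi(s)=\frac{\erf(s)^2}{s^2},\qquad
\psi=\phi\,(1-\rho^2),
\end{equation}
and for $0<d\le n$ put
\begin{equation}\label{A}
A(d,n)=\max_{s>0}\ \phi(s)\left[\frac1d+\frac1n\,\frac{\rho(s)^2}{1-\rho(s)^2}\right]^{-1}.
\end{equation}
The maximum exists because the expression vanishes as $s\to0$ and as $s\to\infty$. It will turn out to be the capacity of $nN$ neurons connected at random with degree $dN$. Note that $A(n,n)=\alpha_0n$, where $\alpha_0=\max\psi\approx0.269$.

\begin{theorem}\label{main}
Let $d_*=\min\{\kappa,\sqrt c\}$, $n_*=c/d_*$ and $\alpha_*=A(d_*,n_*)$. In particular, $\alpha_*=\alpha_0\sqrt c$ when $\kappa\ge\sqrt c$. Consider wirings that satisfy (\ref{J}), (\ref{budget}) and, if $T=0$, (\ref{nondeg}).
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, no such wiring retrieves, for any $T\ge0$, $K$ and $m_0$.
\item[(b)] Connect each pair among $\lfloor n_*N\rfloor$ neurons independently with probability $d_*/n_*$, with a common positive gain, and leave the other neurons isolated. For $m_0=1$ and $T=0$ this network retrieves at every $\alpha\le\alpha_*$. For $m_0=1$ and $T>0$ it retrieves at any given $\alpha<\alpha_*$ if the gain is large enough.
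\item[(c)] Suppose $\kappa\ge\sqrt c$ and a wiring retrieves at $\alpha=\alpha_0\sqrt c$. Then, along a subsequence of $N$, its mask differs in $o(N^2)$ entries from a complete graph on $\lfloor\sqrt c\,N\rfloor$ neurons.
\end{enumerate}
\end{theorem}

\section{Statistical neurodynamics for arbitrary wiring}\label{sec3}

The logistic distribution is a scale mixture of centred Gaussians \cite{AM,Stef}. We may therefore write
\begin{equation}
S_i(t+1)=\sgn\bigl(h_i(t)+V_i(t)\zeta_i(t)\bigr),
\end{equation}
where the $\zeta_i(t)$ are standard Gaussian, the $V_i(t)>0$ have a common law determined by $T>0$, and all these variables are independent. All negative moments of $V$ are finite. Indeed, $\E V^{-k-1}$ is proportional to $\int_0^\infty u^k\,\E e^{-V^2u^2/2}du$, and the logistic characteristic function decays exponentially. At $T=0$ we put $V_i=0$, except that $V_i=1$ when row $i$ of $w$ vanishes.

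Each neuron now has its own order parameters. Let $M=w/N$, $m_i(0)=m_0$ and $Q(0)=\alpha NI$, and define recursively
\begin{align}
a_i(t)&=\sum_jM_{ij}m_j(t),& R(t)&=MQ(t)M^{\top},\label{se1}\\
\sigma_i(t)^2&=R_{ii}(t),& \lambda_i(t)&=\sqrt{\sigma_i(t)^2+V_i(t)^2},\\
m_i(t+1)&=\E\erf\frac{a_i(t)}{\lambda_i(t)},&
U_i(t+1)&=\E\,\frac1{\lambda_i(t)}\,g\Bigl(\frac{a_i(t)}{\lambda_i(t)}\Bigr),\label{se3}
\end{align}
\begin{equation}\label{se4}
Q(t+1)=\alpha NI+U(t+1)R(t)U(t+1),\qquad U=\diag(U_i).
\end{equation}
We have $\sigma_i^2\ge\alpha N^{-1}\sum_jw_{ij}^2$. Hence, at $T=0$ as well as at $T>0$, each negative moment of $\lambda_i(t)$ is bounded uniformly in $i$ and $N$. For fixed $t$ it follows that $a_i(t)$, $U_i(t)$ and $R_{ij}(t)$ are uniformly bounded.

\begin{theorem}\label{SE}
Assume (\ref{J}) and, if $T=0$, (\ref{nondeg}). For each fixed $t$, $m(t)-N^{-1}\sum_im_i(t)\to0$ in probability.
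\end{theorem}

To prove this we build a polynomial network with exactly the same order parameters, compute its noise, and compare it with the true network.

Fix a horizon $t_0$ and a degree $L\ge1$. Let $p(u,\cdot)$ be the orthogonal projection of $\sgn(u+\cdot)$ in $L^2(Dz)$ onto polynomials of degree at most $L$. Its coefficients are bounded uniformly in $u$. The squared error is $\varepsilon(u)=1-\int Dz\,p(u,z)^2$. By Dini's theorem on $[-\infty,\infty]$, $\varepsilon_L=\sup_u\varepsilon(u)\to0$ as $L\to\infty$.

Let $O_t=\{t-t_0-1,\dots,t_0\}$, and let $\chi_i(t)$ be further independent fair signs. Set $\tilde S(0)=S(0)$ and, for $t<t_0$,
\begin{align}
Z_i(t)&=\sum_{\mu\notin O_t}\sum_jM_{ij}\,\xi_i^{\mu+1}\xi_j^\mu\,\tilde S_j(t),\label{Z}\\
\tilde S_i(t+1)&=p\Bigl(u,\frac{Z_i(t)+V_i(t)\zeta_i(t)}{\lambda_i(t)}\Bigr)+\sqrt{\varepsilon(u)}\,\chi_i(t),
\quad u=\frac{\xi_i^{t+1}a_i(t)}{\lambda_i(t)} .\label{St}
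\end{align}
Thus $\tilde S_i(t+1)$ is a polynomial in $Z_i(t)$. Its random coefficients have bounded moments of every order, are independent for different $(i,t)$, and are independent of $Z(t)$. They are also independent of all pattern entries displayed in (\ref{Z}), since these exclude $\xi^0,\dots,\xi^{t_0}$. If $Z_i(t)$ is replaced by an independent centred Gaussian of variance $\sigma_i(t)^2$, then
\begin{equation}\label{match}
\E\,\xi_i^{t+1}\tilde S_i=m_i(t+1),\qquad
\E\,\frac{\partial\tilde S_i}{\partial Z_i}=U_i(t+1),\qquad
\E\,\tilde S_i^2=1 .
\end{equation}
The first two identities hold because the projection preserves the Hermite coefficients of orders zero and one. The term with $\chi_i$ gives the third.

\begin{lemma}\label{mom}
Fix $t<t_0$ and integers $k,k'\ge0$. Let $Y=1$, or $Y=\xi_i^\mu\xi_{i'}^\mu$ with $0\le\mu\le t_0$. Uniformly in $i\ne i'$,
\[
\E\bigl[YZ_i(t)^kZ_{i'}(t)^{k'}\bigr]=\E Y\int Dz\,(\sigma_i(t)z)^k\int Dz\,(\sigma_{i'}(t)z)^{k'}+o(1).
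\]
\end{lemma}

\begin{proof}
Substitute (\ref{Z}) and (\ref{St}) down to time $0$. This gives a finite sum over pairs of ordered rooted trees. The roots have labels $i,i'$ and have $k,k'$ children. A vertex at depth $r\ge1$ carries a neuron label $j$ and the coefficient of $\tilde S_j(t+1-r)$ whose order is its number of children. Edges point from parent to child. An edge from label $j$ to label $j'$ carries a pattern label $\mu$ and the factor $M_{jj'}\xi_j^{\mu+1}\xi_{j'}^\mu$. All labels except $i,i'$ are summed.

The expectation of $Y$ times the coefficients is bounded. The expectation of the pattern entries on the edges is $1$ if the ends of the edges can be paired so that paired ends carry the same entry, and is $0$ otherwise. Fix such a pairing, and fix the partition of the vertices according to equal neuron labels. Merging equal labels gives a directed multigraph $\Gamma$ with $e$ edges, $v+2$ vertices and $\gamma\in\{1,2\}$ components.

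The pairing splits the edges of $\Gamma$ into $l$ closed trails. One pattern label on a trail determines all the others. For $P>e$ they are consistent only if the trail is \emph{balanced}, that is, it runs along as many edges forwards as backwards. The contribution is therefore $O(N^{v-e+l})$. The trails are edge-disjoint, so $l$ is at most the cycle rank $e-v-2+\gamma$. Hence the contribution is $O(1/N)$ unless $\gamma=2$ and the trails form a basis of the cycle space.

In the remaining case the trails are exactly the cycles of $\Gamma$. Each component is then a cactus, in which every edge lies on one cycle, and the partition determines the pairing. All cycles are balanced, so vertices with equal labels have equal depth. In particular $i$ and $i'$ occur only at the roots. Thus $\E Y$ factors out, and the coefficients are averaged independently at each vertex of $\Gamma$. Each cycle has $P-O(1)$ choices of pattern labels. Dropping the condition that different vertices of $\Gamma$ have different neuron labels changes the factorized sum by $O(1/N)$.

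Call the vertex of a cycle nearest to the root its top. Any other vertex of the cycle is reached from the root by a directed path whose last edge belongs to that cycle. So the top is the only source of the cycle, and the cycle consists of two directed paths of equal length from the top to a bottom vertex. An inner vertex of either path is a single tree vertex. One of its child edges continues the path, and the others are paired. The bottom consists of two tree vertices, whose child edges, taken together, are all paired. The child edges of each root are paired too. Every pair starts a new cycle, and all these choices can be made freely.

We claim that the total weight hanging from one pair of factors $Z_j(r)$ is $\sigma_j(r)^2+o(1)$. Suppose this holds at earlier times. By Wick's formula and (\ref{match}), an inner vertex representing $\tilde S_{j'}(r')$ contributes $U_{j'}(r')+o(1)$, and a bottom contributes $1+o(1)$. Summing over the length and labels of the cycle gives, up to $o(1)$,
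\[
\alpha N\sum_{r'=0}^{r}\sum_{j'}\bigl[MU(r)MU(r-1)\cdots U(r'+1)M\bigr]_{jj'}^2 ,
\]
where the product is $M$ for $r'=r$. By (\ref{se1}) and (\ref{se4}) this equals $R_{jj}(r)$, which proves the claim. Summing over the pairings at the two roots gives the Gaussian moments. \qed
\end{proof}

\noindent\emph{Proof of Theorem \ref{SE}.}
For $t\le t_0$, $\mu\in O_t$ and any bounded deterministic weights $y_j$,
\begin{equation}\label{lln}
\frac1N\sum_jy_j\bigl[\xi_j^\mu\tilde S_j(t)-\delta_{\mu t}\,m_j(t)\bigr]\to0\quad\text{in mean square},
\end{equation}
uniformly in the weights. For $\mu<0$ or $\mu>t$ this holds because $\tilde S(t)$ is independent of $\xi^\mu$, by the choice of the sets $O_t$. For $0\le\mu\le t$ and $t\ge1$, Lemma~\ref{mom} and (\ref{match}) show that the off-diagonal terms of the second moment are $o(1)$. The case $\mu=t=0$ is the law of large numbers.

Next, $\|J\|\le C$ with probability tending to one, for some constant $C$. For unit vectors $x,y$, the form $x^\top Jy$ is a centred quadratic form in the pattern entries. Its matrix $H$ is the tensor product of a cyclic shift and $\diag(x)M\diag(y)$, so $\|H\|\le K/N$ and $\|H\|_F^2\le PK^2/N^2$. The Hanson--Wright inequality \cite{RV} gives
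\[
\Prob[|x^\top Jy|>u]\le2\exp\bigl(-c_1\min\{u^2/\|H\|_F^2,\ u/\|H\|\}\bigr)
\]
with an absolute $c_1>0$. For a large constant $u$, a union bound over two $1/4$-nets of size at most $9^N$ proves the norm bound.

Let $\Delta_t=N^{-1}|S(t)-\tilde S(t)|^2$, so that $\Delta_0=0$. We show by induction that $\Delta_t\to0$ in probability when $N\to\infty$ and then $L\to\infty$. Put $\tilde h_i=\xi_i^{t+1}a_i(t)+Z_i(t)$. By (\ref{lln}), each coordinate of $J\tilde S(t)-\tilde h$ tends to zero in mean square, uniformly. Hence, in probability,
\[
N^{-1}|h(t)-\tilde h|^2\le2C^2\Delta_t+o(1).
\]
Let $\hat S_i=\sgn(\tilde h_i+V_i\zeta_i)$. For any $\delta>0$, the fraction of sites with $S_i(t+1)\ne\hat S_i$ is at most
\[
\delta^{-2}N^{-1}|h(t)-\tilde h|^2+N^{-1}\#\{i:|\tilde h_i+V_i\zeta_i|\le\delta\}.
\]
By Lemma~\ref{mom}, along any sequence of sites on which $\sigma_i(t)$ converges, $Z_i(t)$ converges to a Gaussian in law and with all moments. Since $\E\lambda_i^{-1}$ is bounded, the second term has expectation $O(\delta)+o(1)$, with a constant independent of $L$. The same convergence gives $\E(\hat S_i-\tilde S_i(t+1))^2\le2\varepsilon_L+o(1)$ uniformly in $i$. Letting $N\to\infty$, $L\to\infty$ and $\delta\to0$ completes the induction. The theorem now follows from (\ref{lln}) with $\mu=t$ and $y_j=1$. \qed

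\section{Lower bound on the crosstalk noise}\label{sec4}

\subsection{A comparison recursion}

We first eliminate the gains and the temperature. For $0\le\theta\le1$ let
\[
f_\theta(s)=\erf(s)-\theta s\,g(s).
\]
This function is odd, and it is increasing because $f_\theta'=(1-\theta+\theta s^2)g$. For $s>0$ it equals $(1-\theta\rho(s))\erf(s)$. Define $x_i(t)\ge0$ and $b(t)$ by $x_i(0)^2=b(0)=1/\alpha$ and
\begin{align}
x_i(t+1)^2&=\min_{0\le\theta\le1}\Bigl[\frac1{\alpha N}\sum_jc_{ij}f_\theta(x_j(t))^2+\theta^2b(t)\Bigr],\label{x}\\
b(t+1)&=\min_{0\le\theta\le1}\Bigl[\frac1{\alpha N}\sum_jf_\theta(x_j(t))^2+\theta^2b(t)\Bigr].\label{b}
\end{align}
The next lemma says that $x_i$ bounds the signal-to-noise ratio of neuron $i$, and that $\sqrt b$ bounds that of any linear combination of rows of $w$.

\begin{lemma}\label{comp}
The sequences $x_i(t)$ and $b(t)$ are nonincreasing, and $x_i(t)^2\le b(t)$. For all $i$ and all $v\in\mathbb R^N$,
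\begin{equation}\label{snr}
a_i(t)^2\le x_i(t)^2\sigma_i(t)^2,\qquad (v\cdot a(t))^2\le b(t)\,v^\top R(t)v .
\end{equation}
\end{lemma}

\begin{proof}
Comparing (\ref{x}) and (\ref{b}) gives $x_i^2\le b$, and $\theta=0$ gives $b(1)\le1/\alpha$. The right sides are nondecreasing in $x_j(t)$ and $b(t)$, so the sequences are nonincreasing.

At $t=0$, (\ref{snr}) follows from $(\sum_jy_jm_0)^2\le N|y|^2=y^\top Q(0)y/\alpha$ with $y=M^\top v$. Suppose it holds at time $t$, and write $m_j,U_j$ for the values at time $t+1$. By (\ref{se3}),
\[
|m_j-\theta U_ja_j(t)|=\bigl|\E f_\theta\bigl(a_j(t)/\lambda_j(t)\bigr)\bigr|\le f_\theta(x_j(t)).
\]
For a vector $y$ supported on a set $\Lambda$, write
\[
\sum_jy_jm_j=\sum_{j\in\Lambda}y_j\bigl(m_j-\theta U_ja_j(t)\bigr)+\theta\,(Uy)\cdot a(t).
\]
The induction hypothesis and the Cauchy--Schwarz inequality give
\[
\Bigl(\sum_jy_jm_j\Bigr)^2\le\Bigl[\frac1{\alpha N}\sum_{j\in\Lambda}f_\theta(x_j(t))^2+\theta^2b(t)\Bigr]\bigl[\alpha N|y|^2+(Uy)^\top R(t)Uy\bigr].
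\]
The last factor is $y^\top Q(t+1)y$. Taking for $y$ the $i$th row of $M$, and then $y=M^\top v$, gives (\ref{snr}) at time $t+1$. \qed
\end{proof}

\subsection{Three necessary conditions for retrieval}

We need some facts about the error function. Its standard series gives
\begin{equation}\label{series}
\frac1{\rho(s)}=\sum_{k\ge0}\frac{s^{2k}}{(2k+1)!!}=1+\frac{s^2}3+\frac{s^4}{15}+\cdots .
\end{equation}
So $\rho$ decreases from $1$ to $0$, and $\omega(s)=(1/\rho-1)/s^2$ increases from $1/3$ to $\infty$. For $B\ge1$ define
\[
G_B=\phi\,(1-\rho^2/B)=(1-1/B)\,\phi+\psi/B .
\]
Differentiation gives
\begin{align}
s\phi'&=-2(1-\rho)\phi,& s\rho'&=\rho\,(1-\rho-s^2),\label{der1}\\
G_B'&=2s\phi\rho\,(\rho/B-\omega),& (f_\theta/s)'&=sg\,(\theta-\omega).\label{der2}
\end{align}
In particular $\psi=G_1$ has a unique maximizer $s_0$, determined by $\rho(s_0)=\omega(s_0)$.

Suppose that a wiring retrieves. Put $\bar s(t)=\max_ix_i(t)$ and $q(t)=N^{-1}\sum_ix_i(t)^2$. By Lemma~\ref{comp},
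\begin{equation}\label{ov}
\Bigl|\frac1N\sum_im_i(t+1)\Bigr|\le\frac1N\sum_i\erf(x_i(t))\le\erf\sqrt{q(t)} .
\end{equation}
Since $q(t)$ is nonincreasing, Theorem~\ref{SE} provides $\epsilon>0$ and sizes $N_1<N_2<\cdots$ such that $q(t)\ge\epsilon$ for $t\le k$ at size $N_k$. Pass to a subsequence on which $\bar s(t)$, $b(t)$ and $q(t)$ converge for every $t$, and then let $t\to\infty$. Call the limits $\bar s$, $b$ and $q$. They satisfy $0<q\le\bar s^2\le b$. Set
\[
B=b/\bar s^2\ge1,\qquad \hat s=\min\{\bar s,s_0\},\qquad
H=\max\Bigl\{G_B(\bar s),\ \frac{\phi(\bar s)}{1+\rho(\bar s)}\Bigr\}.
\]

\begin{lemma}\label{three}
These limits satisfy
\begin{equation}\label{nec}
\kappa\ge\frac\alpha{G_B(\bar s)},\qquad q\ge\frac{\alpha b}{\psi(\hat s)},\qquad c\ge\frac{\alpha q}{\bar s^2H}.
\end{equation}
\end{lemma}

\begin{proof}
We work at finite $N$ and $t$ and then take the limits above. Write $\bar m=\erf(\bar s(t))$, $\bar\rho=\rho(\bar s(t))$ and
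\[
\eta=\frac{\bar\rho^2\bar s(t)^2}{b(t)},\qquad
y_i=\frac{x_i(t+1)^2}{\bar s(t)^2},\qquad
p_i=\frac{\erf(x_i(t))^2}{\bar m^2}.
\]
Here $y_i,p_i\in[0,1]$, and $\eta\le\bar\rho^2$ stays bounded away from $1$. Since $\rho$ decreases, $f_\theta(x_j(t))^2\le(1-\theta\bar\rho)^2\bar m^2p_j$. Insert this in (\ref{x}) and choose $\theta=\bar\rho\,x_i(t+1)^2/b(t)\le1$. Then $\theta\bar\rho=\eta y_i$ and $\theta^2b(t)=\eta y_i\,x_i(t+1)^2$, so
\begin{equation}\label{row}
\frac1N\sum_jc_{ij}p_j\ \ge\ \frac\alpha{\bar m^2}\,\frac{x_i(t+1)^2}{1-\eta y_i}.
\end{equation}
The left side is at most $\kappa+o(1)$. Choosing $i$ with $x_i(t+1)=\bar s(t+1)$ gives the first inequality.

For the second, let $s=\min\{\bar s(t),s_0\}$ and $\theta=\rho(s)$. By (\ref{der2}), $f_\theta(x)/x$ increases for $x\le s$, and if $s=s_0$ it decreases afterwards. Thus for every $j$
\[
f_\theta(x_j(t))^2\le x_j(t)^2f_\theta(s)^2/s^2=(1-\theta^2)\,\psi(s)\,x_j(t)^2 .
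\]
Now (\ref{b}) gives $b(t+1)\le(1-\theta^2)\psi(s)q(t)/\alpha+\theta^2b(t)$, and the second inequality follows.

The third uses the symmetry of the mask. From $(1-p_i)(1-p_j)\ge0$ we get
\begin{equation}\label{sym}
\sum_{i,j}c_{ij}\ \ge\ \sum_{i,j}c_{ij}(p_i+p_j-p_ip_j)=\sum_i(2-p_i)\sum_jc_{ij}p_j .
\end{equation}
The function $\erf(s)^2$ is concave in $s^2$, because its derivative $g(s)\erf(s)/s$ decreases. Its tangent at $\bar s(t)^2$ gives
\[
2-p_i\ge1+\bar\rho\,\bigl(1-x_i(t)^2/\bar s(t)^2\bigr).
\]
Insert this and (\ref{row}) in (\ref{sym}), and replace $x_i(t)^2/\bar s(t)^2$ by $y_i$. Keeping the error of the replacement, we obtain
\begin{equation}\label{edges}
c+o(1)\ge\frac\alpha{\bar m^2}\left[\frac1N\sum_ix_i(t+1)^2\,\Phi(y_i)-\frac{q(t)-q(t+1)}{1-\eta}\right],
\end{equation}
where $\Phi(y)=(1+\bar\rho(1-y))/(1-\eta y)$. The function $\Phi$ is monotone on $[0,1]$, so it is at least $\min\{1+\bar\rho,1/(1-\eta)\}$. The error term vanishes in the limit, and the third inequality follows. \qed
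\end{proof}

\subsection{Reduction to a randomly diluted core}

\begin{lemma}\label{sel}
There is $s>0$ with $G_B(s)\ge G_B(\bar s)$ and $\psi(s)G_B(s)\ge\psi(\hat s)H$.
\end{lemma}

\begin{proof}
The inequality $G_B\ge\phi/(1+\rho)$ is equivalent to $B\ge\rho(1+\rho)$.

\emph{Case 1: $B\ge\rho(\bar s)(1+\rho(\bar s))$.} Then $H=G_B(\bar s)$. Take $s=\hat s$. Both $\phi$ and $\psi$ are at least as large at $\hat s$ as at $\bar s$, so $G_B(\hat s)\ge G_B(\bar s)$. This gives both claims.

\emph{Case 2: $B<\rho(\bar s)(1+\rho(\bar s))$.} Let $\rho_1=(\sqrt5-1)/2$, so that $\rho_1(1+\rho_1)=1$, and define $s_1$ by $\rho(s_1)=\rho_1$. Since $B\ge1$, there is $s\in(\bar s,s_1]$ with $\rho(s)(1+\rho(s))=B$.

When the squared argument is $4/3$, the series (\ref{series}) is at most
\[
1+\frac{4/9}{1-4/15}=\frac{53}{33}<\frac1{\rho_1}.
\]
Hence $s_1^2>4/3$ and $\omega(s_1)=\rho_1/s_1^2<0.464$. Also $4-3\rho_1<2.146$. On $(0,s_1]$ we therefore have
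\begin{equation}\label{num}
\omega<\rho,\qquad \omega<\frac1{1+\rho},\qquad \omega\,(4-3\rho)<1 .
\end{equation}
The first inequality shows that $s_1<s_0$, so $\hat s=\bar s$. On $[\bar s,s]$ we have $\rho/B\ge1/(1+\rho)>\omega$, so $G_B$ increases there by (\ref{der2}). Finally, $\psi(\bar s)H$ and $\psi(s)G_B(s)$ are the values of $\phi^2(1-\rho)$ at $\bar s$ and at $s$. By (\ref{der1}), the logarithmic derivative of this function at $x$ is $[1/\omega(x)-4+3\rho(x)]/x$, which is positive by (\ref{num}). \qed
\end{proof}

\begin{lemma}\label{mono}
$A(d,n)$ is strictly increasing in $n$, and $A(d,c/d)$ is strictly increasing in $d\in(0,\sqrt c\,]$.
\end{lemma}

\begin{proof}
The first claim is clear from (\ref{A}). Write $r=\rho^2/(1-\rho^2)$. At a maximizer $s$ in (\ref{A}), differentiation with (\ref{der1}) gives
\[
\frac{r/n}{1/d+r/n}=\frac{(1-\rho)(1-\rho^2)}{s^2-(1-\rho)} .
\]
Comparing (\ref{series}) with a geometric series shows that $s^2\ge3(1-\rho)$. So the right side is less than $1/2$, that is, $r/n<1/d$. With $n=c/d$ and this $s$ held fixed, $1/d+rd/c$ therefore has negative derivative in $d$. Thus the continuous function $A(d,c/d)$ takes larger values immediately to the right of every $d<\sqrt c$, and it is strictly increasing. \qed
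\end{proof}

\noindent\emph{Proof of Theorem \ref{main}(a).}
Suppose that a wiring retrieves. Take $s$ from Lemma~\ref{sel} and define
\[
d=\frac\alpha{G_B(s)},\qquad n=\frac{\alpha B}{\psi(s)} .
\]
Then $d\le n$, because $G_B\ge\psi$ and $B\ge1$. Lemmas~\ref{three} and~\ref{sel} give $d\le\kappa$ and
\begin{equation}\label{nd}
nd\le\frac{\alpha^2B}{\psi(\hat s)H}\le c .
\end{equation}
Hence $d\le d_*$. Moreover, at this $s$,
\[
\frac1d+\frac1n\,\frac{\rho^2}{1-\rho^2}=\frac{G_B+\phi\rho^2/B}\alpha=\frac\phi\alpha .
\]
By (\ref{A}) and Lemma~\ref{mono},
\begin{equation}\label{chain}
\alpha\le A(d,n)\le A(d,c/d)\le A(d_*,n_*)=\alpha_* .
\end{equation}
\qed

\section{Optimal wiring and random dilution}\label{sec5}

\noindent\emph{Proof of Theorem \ref{main}(b).}
Write $d=d_*$ and $n=n_*$. By Chernoff's bound, almost surely all degrees in the core are $(d+o(1))N$, and any two core neurons have $(d^2/n+o(1))N$ common neighbours. So (\ref{budget}) and (\ref{nondeg}) hold. Multiplying all gains by a constant only rescales $T$, so we may take $w_{ij}=c_{ij}/d$.

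Induction in (\ref{se1})--(\ref{se4}) shows that, uniformly over the core, $m_i(t)$ and $a_i(t)$ have a common limit $u_t$, and that $U_i(t)\to U_t$, $R_{ii}(t)\to\sigma_t^2$ and $R_{ij}(t)\to r_t$ for $i\ne j$. Here $u_0=1$, $r_0=\alpha/n$ and
\begin{equation}\label{core}
r_{t+1}=\frac\alpha n+U_{t+1}^2r_t,\qquad \sigma_t^2=r_t+\alpha\Bigl(\frac1d-\frac1n\Bigr).
\end{equation}
At $T=0$, Eq.~(\ref{se3}) becomes
\begin{equation}\label{core0}
u_{t+1}=\erf(u_t/\sigma_t),\qquad U_{t+1}u_t/u_{t+1}=\rho(u_t/\sigma_t).
\end{equation}

Let $s$ be a maximizer in (\ref{A}), and put $u=\erf(s)$ and $\rho=\rho(s)$. We claim that for all $t$
\begin{equation}\label{inv}
u_t\ge u,\qquad \frac{r_t}{u_t^2}\le\frac\alpha{nu^2(1-\rho^2)} .
\end{equation}
This holds at $t=0$. If it holds at time $t$, then (\ref{core}) gives
\[
\frac{\sigma_t^2}{u_t^2}\le\frac\alpha{u^2}\Bigl[\frac1d+\frac1n\,\frac{\rho^2}{1-\rho^2}\Bigr]=\frac\alpha{\alpha_*s^2}\le\frac1{s^2}.
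\]
By (\ref{core0}), $u_{t+1}\ge u$ and $U_{t+1}u_t/u_{t+1}\le\rho$. Therefore $r_{t+1}/u_{t+1}^2\le\alpha/(nu^2)+\rho^2r_t/u_t^2$, which proves (\ref{inv}) at time $t+1$. By Theorem~\ref{SE}, $m(t)\to nu_t\ge nu>0$ for every $t\ge1$.

If $\alpha<\alpha_*$, then (\ref{inv}) gives $u_t/\sigma_t\ge s\sqrt{\alpha_*/\alpha}$, which exceeds $s$ by a fixed amount. As $T\to0$, both relations (\ref{core0}) hold with errors that vanish uniformly on the compact range $u\le u_t\le1$, $\sqrt{\alpha/d}\le\sigma_t\le1/s$. So the same induction works for small $T$, or equivalently for any $T$ and a large gain. \qed

\medskip
For $n=1$ and $d=c$, Eq.~(\ref{core}) reads
\[
\sigma_{t+1}^2=\frac\alpha c+U_{t+1}^2\Bigl(\sigma_t^2-\alpha\,\frac{1-c}c\Bigr).
\]
This is the variance recursion of \cite{ZC,Th}, which is thus proved without a Gaussian assumption. By Theorem~\ref{main} with $\kappa=c$, its zero-temperature capacity is $A(c,1)<2c/\pi$. By Lemma~\ref{mono}, this can be strictly improved whenever $\kappa>c$. At $c=0.1$, the connectivity used for the basin of attraction in \cite{ZC}, the capacity rises from about $0.044$ to about $0.085$ when $\kappa=1$. As $c\to0$ the factor of improvement grows like $c^{-1/2}$.

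\medskip
\noindent\emph{Proof of Theorem \ref{main}(c).}
We return to the notation of Section~\ref{sec4}. Equality holds throughout (\ref{chain}), so $d=n=\sqrt c$, $s=s_0$ and $B=1$. Since $s_0>s_1$, Case~1 of Lemma~\ref{sel} applies. Hence $\hat s=s_0$ and $H=\psi(\bar s)$, and (\ref{nd}) forces $\bar s=s_0$.

The second inequality of (\ref{nec}) now says that $N^{-1}\sum_iy_i$ has limit at least $\sqrt c$. In the limit $\eta=\rho^2$ with $\rho=\rho(s_0)<\rho_1$, and so
\[
\Phi(y)-\Phi(1)=\frac{\rho\,(1-\rho-\rho^2)(1-y)}{(1-\rho^2y)(1-\rho^2)}
\]
is at least a positive constant times $1-y$. Thus (\ref{edges}) gives, for some $k>0$,
\[
c+o(1)\ge\frac{\sqrt c}N\sum_iy_i+\frac kN\sum_iy_i(1-y_i),
\]
where $o(1)$ refers to the double limit. It follows that $N^{-1}\sum_iy_i\to\sqrt c$ and $N^{-1}\sum_iy_i(1-y_i)\to0$.

Fix a small $\delta>0$. For large $t$ and then large $N$ in the subsequence, the set $\Lambda=\{i:y_i>1-\delta\}$ has $(\sqrt c+O(\delta))N$ elements. By (\ref{row}), each has degree at least $(\sqrt c-O(\delta))N$. So the rows in $\Lambda$ contain all but $O(\delta)N^2$ of the nonzero entries of the mask, and by symmetry so do the columns in $\Lambda$. The mask therefore differs from the indicator of $\Lambda\times\Lambda$ in $O(\delta)N^2$ entries. Since $\delta$ is arbitrary, the claim follows. \qed

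\section{Conclusion and discussion}\label{sec6}

We have found the exact limit to which the capacity of a finitely diluted sequence processing network can be raised by a symmetric, pattern-independent wiring with bounded gains. In terms of the number $\mathcal S=cN^2$ of synapses, at most about $0.269\sqrt{\mathcal S}$ patterns can be stored, and this number does not depend on $c$. The equations for random dilution, applied to a core of suitable size, describe an optimal network for every bound on the degrees.

The gain in capacity has a cost in overlap, since only the core recalls the sequence. Some such cost is unavoidable. Taking $\theta=0$ in (\ref{x}) and using (\ref{ov}) shows that every wiring has $|m(t)|\le\erf\sqrt{c/\alpha}+o(1)$ for $t\ge2$. At loads of order $\sqrt c$ the overlap is therefore $O(c^{1/4})$. We have not determined the best load at a prescribed overlap.

As in \cite{ZC}, the limit $N\to\infty$ is taken at fixed time, so part~(b) makes no claim about times of order $P$. The upper bound uses the symmetry of the mask only in (\ref{sym}). A directed mask of density $c$ is contained in a symmetric one of density at most $2c$. Without a bound on the degrees, the best capacity for directed masks thus lies between $\alpha_0\sqrt c$ and $\alpha_0\sqrt{2c}$, and we leave its exact value open.

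\begin{thebibliography}{99}

\bibitem{SK} Sompolinsky, H., Kanter, I.: Temporal association in asymmetric neural networks. Phys. Rev. Lett. \textbf{57} (1986) 2861

\bibitem{DCS} D\"uring, A., Coolen, A.C.C., Sherrington, D.: Phase diagram and storage capacity of sequence processing neural networks. J. Phys. A \textbf{31} (1998) 8607

\bibitem{KO} Kawamura, M., Okada, M.: Transient dynamics for sequence processing neural networks. J. Phys. A \textbf{35} (2002) 253

\bibitem{DKM} Domany, E., Kinzel, W., Meir, R.: Layered neural networks. J. Phys. A \textbf{22} (1989) 2081

\bibitem{Th} Theumann, W.K.: Mean-field dynamics of sequence processing neural networks with finite connectivity. Physica A \textbf{328} (2003) 1

\bibitem{ZC} Zhang, P., Chen, Y.: Statistical neurodynamics for sequence processing neural networks with finite dilution. Lect. Notes Comput. Sci. \textbf{4491} (2007); arXiv:cond-mat/0611313

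\bibitem{DGZ} Derrida, B., Gardner, E., Zippelius, A.: An exactly solvable asymmetric neural network model. Europhys. Lett. \textbf{4} (1987) 167

\bibitem{CG} Canning, A., Gardner, E.: Partially connected models of neural networks. J. Phys. A \textbf{21} (1988) 3275

\bibitem{TMMG} Torres, J.J., Mu\~noz, M.A., Marro, J., Garrido, P.L.: Influence of topology on the performance of a neural network. Neurocomputing \textbf{58--60} (2004) 229

\bibitem{ZCdeg} Zhang, P., Chen, Y.: Transient dynamics of sparsely connected Hopfield neural networks with arbitrary degree distributions. Physica A \textbf{387} (2008) 1009

\bibitem{ZCloop} Zhang, P., Chen, Y.: Topology and dynamics of attractor neural networks: the role of loopiness. arXiv:cond-mat/0703405

\bibitem{CZYZ} Chen, Y., Zhang, P., Yu, L., Zhang, S.: Transient dynamics for sequence processing neural networks: effect of degree distributions. arXiv:0705.3679

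\bibitem{MO} Miyoshi, S., Okada, M.: Storage capacity diverges with synaptic efficiency in an associative memory model with synaptic delay and pruning. arXiv:cond-mat/0305517

\bibitem{BH} Brualdi, R.A., Hoffman, A.J.: On the spectral radius of $(0,1)$-matrices. Linear Algebra Appl. \textbf{65} (1985) 133

\bibitem{St} Stanley, R.P.: A bound on the spectral radius of graphs with $e$ edges. Linear Algebra Appl. \textbf{87} (1987) 267

\bibitem{BLM} Bayati, M., Lelarge, M., Montanari, A.: Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab. \textbf{25} (2015) 753

\bibitem{DLS} Dudeja, R., Lu, Y.M., Sen, S.: Universality of approximate message passing with semi-random matrices. arXiv:2204.04281

\bibitem{GJKP} Gorini, N., Jones, C., Kunisky, D., Pesenti, L.: Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729

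\bibitem{AM} Andrews, D.F., Mallows, C.L.: Scale mixtures of normal distributions. J. Roy. Statist. Soc. B \textbf{36} (1974) 99

\bibitem{Stef} Stefanski, L.A.: A normal scale mixture representation of the logistic distribution. Statist. Probab. Lett. \textbf{11} (1991) 69

\bibitem{RV} Rudelson, M., Vershynin, R.: Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. \textbf{18} (2013) no.~82

\end{thebibliography}

\end{document}
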